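# On Learning from Exercises Without Solving Them

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns algorithms that learn to solve a problem from exercises, that is, from unsolved instances taken out of a teacher's solutions. Known algorithms work through the exercises level by level and require a learnable rule for choosing operators. We show that neither is needed when operators can be undone. Suppose a program repairs an exercise damaged by one random operator, and the result passes for an exercise under one efficient test. Then iterating the program solves the problem in polynomial time, whatever the teacher's method. As an application, we prove that reversible problems can always be learned from efficiently forgeable exercises if and only if infinitely-often one-way functions do not exist. For irreversible operators, we prove that exponentially many queries can be necessary even when a nearly perfect repair program is given.

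## 1. Introduction

In [1], Natarajan asked when a machine can become proficient at a problem by working on exercises. He showed that it can if the teacher chooses at random among optimal solutions and the instances on which each operator is optimal can be learned with one-sided error. Later work on exercises [2], on policy search from given state distributions [3], and on imitation from observed states [4] retains two features of his solution. A good rule for choosing operators must lie in a learnable class, and training proceeds one level at a time. In this paper we give a condition of a different kind, which refers only to the appearance of the exercises.

Consider Rubik's cube. Suppose we photograph an expert at work, once per solution and at a random moment. The photographs show neither the next move nor the number of moves remaining. The expert need not be optimal, and for the $n\times n\times n$ cube optimal solving is NP-hard [5]. From the photographs we can set ourselves a supervised task: give a photographed cube one random turn, or none, and learn to put it right. Suppose we learn this only well enough that the cubes we produce *look like* those in the photographs. We will see that we have then learned to solve the cube. We need only turn at random, put right, and repeat. The same applies to symbolic integration, and to any other problem whose rules are identities and may be used in both directions.

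In Section 2 we prove this statement, which is our main result, together with a converse for puzzles. The loop is the Markov chain of a denoising autoencoder [6], and the proof descends from the flow method for Markov chains [7]. Related guarantees are known for annealed sampling with accurate scores [8] and for backtracking on a tree with an approximate value function [9]. Diffusion models have also been trained on scrambled puzzles [10]. What is new here is that no probability or value has to be estimated accurately: computational indistinguishability of a single marginal distribution suffices. In Section 3 we use this to characterize one-way functions by learning from exercises. In Section 4 we show that the conclusion fails for irreversible operators, where nearly one round of training per level can be necessary.

## 2. Learning From Repairs

Distances between distributions are variation distances.

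**Defn:** As in [1], a *problem* $D=(G,O)$ consists of a goal test $G$ and a set $O$ of $k$ operators on strings, all computable in polynomial time. A *solution* of $x$ is a sequence $x=x_0,\dots,x_t$ with $x_{i+1}=o_i(x_i)$, $o_i\in O$, and $G(x_t)=1$. We write $O^+$ for $O$ together with an additional identity operator $e$.

**Defn:** A *derivation* is a sequence of instances, each obtained from the preceding one by using a named operator forwards or backwards. A problem is *reversible* if, given $x$ and $o$, an operator sequence from $o(x)$ back to $x$ can be found in polynomial time.

For a reversible problem, a derivation ending at a goal is easily turned into a solution. When the operators are identities, such a derivation is acceptable as it stands.

**Defn:** A *teacher* is any probability distribution on solutions of length at most $m$. Let $P$ be the distribution of $x_0$, and let $\mu(x)$ be the expected number of occurrences of $x$ in the solution. A *textbook* of *load* $L$ is a distribution $q$ with $\mu\le Lq$. An *exercise* is a sample from $q$.

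The *plain* textbook $q=\mu/\sum_x\mu(x)$ has load $m+1$. It consists of the exercises of [1], shuffled and stripped of their levels. Other textbooks may include irrelevant material. The teacher need be neither optimal nor efficient.

**Defn:** A *repairer* is a randomized program $R$ that takes an instance $y$ and returns an instance $R(y)$, together with a derivation from $y$ to $R(y)$. It uses fresh coins at each call and keeps no memory. A *repaired exercise* is $R(o(x))$, where $x$ is an exercise and $o$ is uniform in $O^+$.

A repairer and a positive integer $T$ define the following algorithm.

```
Algorithm H
input x;
begin
    repeat at most T times, while G(x) ≠ 1
        pick o uniformly from O⁺;
        x ← R(o(x));
    end
    if G(x) = 1 then output the derivation traced
    else report failure;
end
```

Following [1], we say that $H$ *fails on* $x$ if it reports failure with probability greater than $1/2$.

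**Defn:** The procedure TEST runs the loop of $H$ twice, independently, from a given instance. In place of the limit $T$, it abandons a run with probability $1/T$ before each round. It accepts if both runs are abandoned. The *defect* of $R$ is

$$\varepsilon=\Pr\{\text{TEST accepts a repaired exercise}\}-\Pr\{\text{TEST accepts an exercise}\}.$$

TEST makes at most $2T$ calls to $R$ on average. For efficient $R$ and polynomial $T$, the defect is therefore negligible whenever repaired exercises are computationally indistinguishable from exercises.

**Theorem 1:** For every problem, teacher, textbook of load $L$, and repairer of defect $\varepsilon$,

$$P\{x : H\text{ fails on }x\}\ \le\ 21(k+1)\,mL\left(\frac2T+\varepsilon\right).$$

In particular, for the plain textbook, error $1/h$ is achieved with $T=O(hkm^2)$ if the defect is a sufficiently small constant times $1/(hkm^2)$.

**Proof:** The key idea is that $R$ cannot tell an instance produced by one of the teacher's operators from the same instance left untouched. This forces the chance of failure to be nearly equal at consecutive steps of the teacher's solution. At the last step it is zero.

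Let $\tau$ be the number of rounds that the unlimited loop takes to reach a goal from $x$. Define

$$g(x)=1-E\,(1-1/T)^{\tau},\qquad \bar g(y)=E\,g(R(y)),\qquad Kg(x)=\frac1{k+1}\sum_{o\in O^+}\bar g(o(x)).$$

Thus $g(x)$ is the probability that one run is abandoned, and TEST accepts $x$ with probability $g(x)^2$. At a goal, $g=0$. Elsewhere $g=1/T+(1-1/T)Kg$, so that $g-Kg=(1-Kg)/T$. In either case,

$$g(x)\,\big(g(x)-Kg(x)\big)\le 1/T. \tag{1}$$

Put $\Delta(x,o)=g(x)-\bar g(o(x))$. Let $x$ be an exercise and let $o$ be uniform in $O^+$. By Jensen's inequality and the definition of the defect,

$$E\,\bar g(o(x))^2\le E\,g(R(o(x)))^2=E\,g(x)^2+\varepsilon .$$

Expanding the square and using (1),

$$E\,\Delta(x,o)^2=E\,g(x)^2-2E\,g(x)Kg(x)+E\,\bar g(o(x))^2\le \frac2T+\varepsilon. \tag{2}$$

Now take any solution $x_0,\dots,x_t$ with $t\le m$. Since $o_i(x_i)=e(x_{i+1})$,

$$g(x_i)-g(x_{i+1})=\Delta(x_i,o_i)-\Delta(x_{i+1},e).$$

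Sum over $i$, recall that $g(x_t)=0$, and apply the Cauchy–Schwarz inequality to the $2t$ terms. This gives

$$g(x_0)^2\le 2m\sum_{i=0}^{t}\ \sum_{o\in O^+}\Delta(x_i,o)^2 .$$

Averaging over the teacher and using $\mu\le Lq$ and (2),

$$E_P\,g^2\le 2mL(k+1)\left(\frac2T+\varepsilon\right).$$

Finally, $g(x)\ge(1-(1-1/T)^T)\Pr\{\tau>T\}\ge0.63\Pr\{\tau>T\}$. If $H$ fails on $x$, then $g(x)^2>0.099$. Markov's inequality completes the proof. •

One way to obtain a repairer is to learn to predict $(x,o)$ from $o(x)$. The learner can label this task itself, without solving an exercise or consulting $G$. Sampling from the exact conditional distribution preserves $q$. By Pinsker's inequality, a predictor whose logarithmic loss exceeds the optimum by $\gamma$ therefore has defect at most $\sqrt{\gamma/2}$.

For example, suppose each operator has an inverse in $O$ and $q(x)=c(x)\exp(\theta\cdot\phi(x))$. Here $\phi$ is a known feature map computable in polynomial time, $\theta$ is unknown, both have polynomially bounded norm, and $c$ is any function left unchanged by the operators. Then

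$$\Pr\{o\mid o(x)=y\}\ \propto\ \exp\big(\theta\cdot\phi(o^{-1}(y))\big).$$

Fitting this model is a convex Lipschitz problem, a form of pseudo-likelihood [15]. Theorem C of Appendix A and Theorem 1 thus give a polynomial-time learning algorithm. The learner never has to normalize the model or to wait for a chain to mix.

For puzzles, the existence of a good repairer is also necessary.

**Corollary 1:** Suppose $D$ has a single goal instance, each operator has an inverse in $O$, and the plain textbook $q$ can be sampled in polynomial time. Then the following are equivalent, with time polynomial in $m$, $h$ and the size of the problem.

(a) For every $h$, an exercise can be solved with probability at least $1-1/h$.

(b) For every $h$, there is a repairer whose repaired exercises are within distance $1/h$ of $q$.

**Proof:** Assume (b). Consider the teacher who draws an exercise and completes the solution from which it came. This teacher has $P=q$, and $q$ is a textbook of load $m+1$ for it. Theorem 1, with $H$ repeated $O(\log h)$ times, gives (a).

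Assume (a) with error $1/(2h)$. Given $y$, run the solver on $y$ and on each of its $k$ neighbours. One of these is the exercise that was damaged. Draw a fresh exercise $x'$ and solve it too. If both attempts succeed, return $x'$ by way of the goal, and otherwise return $y$. The output is $x'$ with probability at least $1-1/h$. •

## 3. An Application to One-Way Functions

Hard instances that can be generated together with their solutions yield a one-way function. We now show that for reversible problems it suffices to generate a single step of each solution, and even that step may be a fake.

**Defn:** An *ensemble* gives, for each $n$, a random problem, teacher and textbook. The problem is specified by circuits on strings of a fixed length. The size of these circuits, $m$ and $L$ are bounded by polynomials in $n$. The ensemble need not be efficiently samplable.

**Defn:** An ensemble is *forgeable* if there are polynomial-time randomized programs GEN and BOOK with the following property. GEN$(1^n)$ outputs a problem and a secret $s$. For every polynomial $N$, that problem together with $N$ independent samples of BOOK$(s)$ is computationally indistinguishable from a true problem together with $N$ of its exercises.

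**Defn:** An ensemble is *learnable* if for every polynomial $h$ there is a polynomial-time meta-algorithm such that

(a) it takes $1^n$, the problem and a list of exercises, and outputs a polynomial-time program for finding solutions;

(b) for all large $n$, the instances on which that program fails have expected $P$-measure at most $1/h(n)$.

**Theorem 2:** Every forgeable ensemble of reversible problems is learnable if and only if infinitely-often one-way functions do not exist.

**Proof:** Suppose they do not exist. We will build a repairer for the forged exercises and show that it serves for the true ones. The first step is the extrapolation technique of [12, 13].

Let $\rho$ denote the $\ell$ random bits of GEN. Consider the following experiment. Generate $(D,s)$ and samples $x_1,\dots,x_N$ of BOOK$(s)$. Pick $i\in\{1,\dots,N\}$ and $o\in O^+$ uniformly, and output

$$(1^n,\ D,\ x_1,\dots,x_{i-1},\ y),\qquad y=o(x_i).$$

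The uniform choices can be implemented with exponentially small error. By Theorem A of Appendix A, for any polynomial $p$ there is an efficient inverter that samples the coins of this experiment given its output, with average error at most $1/p$.

The meta-algorithm picks $i$ and draws $i-1$ exercises. Its repairer, on input $y$, gives these data and $y$ to the inverter and reads a pair $(x,o)$ from the answer. It returns $x$ if $o(x)=y$, and returns $y$ otherwise. The meta-algorithm outputs the corresponding $H$, with derivations converted to solutions.

First run this on forged data. The inverter approximates the distribution of $(x_i,o)$ given $(D,x_{<i},y)$. An exact repairer would use the distribution given $(\rho,y)$. The expected relative entropy of the latter with respect to the former is the mutual information

$$I(x_i,o\,;\rho\mid D,x_{<i},y)\ \le\ I(x_i\,;\rho\mid D,x_{<i}).$$

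The inequality holds because $y$ is determined by $(D,x_i,o)$, and $o$ is independent of the other variables given $D$. By the chain rule, the right-hand sides sum over $i$ to at most $\ell$. By Pinsker's inequality, the expected defect on forged data is at most $\sqrt{\ell/(2N)}+1/p$, up to a negligible term.

Now truncate each run of TEST after $nT$ rounds, which changes its behaviour negligibly. The expected defect becomes the difference between the acceptance probabilities of two polynomial-time experiments on a problem and $N$ exercises. By forgeability, it changes negligibly when the true data are substituted. The bound of Theorem 1 is linear in the defect, so we may average it. Choosing $T$, $N$ and $p$ to be large enough polynomials makes the expected error at most $1/h$.

Conversely, let $f$ be an infinitely-often one-way function. Take as instances the pairs $(v,u)$ with $|u|\le n$. The operators append a bit to $u$ or delete its last bit, and do nothing when this is impossible. The goal is $|u|=n$ and $f(u)=v$. The teacher picks a uniform $z\in\{0,1\}^n$ and spells it out, starting from $f(z)$ and the empty string. This problem is reversible, and its plain textbook can be sampled with negligible error. A meta-algorithm, supplied with exercises that we generate ourselves, would invert $f$ with constant probability for all large $n$. •

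## 4. Learning With Irreversible Operators

Theorem 1 holds for every problem, but the derivation it produces may use operators backwards. We now show that these backward steps cannot in general be removed.

**Defn:** A *predecessor* of $y$ is a pair $(x,o)$ with $o\in O^+$ and $o(x)=y$. In this section the problem is a black box. A *query* asks for $G(x)$, for $o(x)$, or for the list of all predecessors of $x$.

**Theorem 3:** For every large $r$ and every $d$ with $4\le d\le r$, there is a problem with $O(r^4)$ operators and instances of length $O(dr\log r)$, and a teacher with optimal solutions of length $m=200dr$, such that

(a) every instance has $O(r^4)$ predecessors, and the repairer that returns a random predecessor produces repaired exercises within distance $2^{-d}$ of the plain textbook;

(b) with $Q=\lfloor r^{r/2}\rfloor$, every randomized program of at most $Q$ bits that makes at most $Q$ queries finds a solution for $x\sim P$ with probability at most $2^{-d}$.

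Take $d=\lceil 8\log_2 r\rceil$. Then Theorem 1 finds a derivation with polynomially many queries, while a solution requires $2^{\Omega(m)}$ queries or bits of program. The program in (b) may depend on the problem, so the bound holds however it was trained.

**Proof:** The key idea is a pipeline through which the teacher moves a steady flow. It is surrounded by decoys from which no forward path returns, and recognizing the decoys of one depth requires many recognitions at the preceding depth. A hierarchy of decoys was introduced by Behnezhad, Roghani and Rubinstein [14] for local matching algorithms, as was the reduction to exploring a tree. Here each decoy is active for one step only, and the analysis of the tree is different. We proceed in five stages.

*The pipeline.* Set

$$w=200r,\qquad \eta=\frac1{8rw},\qquad \lambda=\frac{\eta}{4r},\qquad \kappa=\frac{12r}{\lambda},\qquad N=\frac{w}{\lambda}\,r^{3r}.$$

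There are two kinds of *type*. The *stations* $A_1,\dots,A_{2r}$ have mass 1, and $A_i$ has *depth* $\min(i,2r+1-i)$. The *decoys* $Z_{j,s}$, for $1\le j\le r$ and $1\le s\le w$, have mass $1/w$ and depth $j$. The total mass is $3r$.

For each $s$, define a transition matrix $M_s$. A type $a$ of depth $j$ moves as follows.

1. It moves to $Z_{i,s}$ with probability $\eta$, for each $i\le j$.
2. If $a=Z_{j,s}$, it moves to each $b\ne a$ of depth at least $j$ with probability $\eta w\cdot\mathrm{mass}(b)$.
3. If $a=A_i$, it moves to each of $A_{i-1},A_{i+1}$ that exists with probability $\lambda$.
4. With the remaining probability, which is at least $1/2$, it stays.

Observe that $\mathrm{mass}(a)M_s(a,b)=\mathrm{mass}(b)M_s(b,a)$, and that $N$ times this quantity is an integer.

The pipeline has layers $0,\dots,w$. Each layer has $w$ publicly named blocks $B_1,\dots,B_w$ of $N$ *outer* nodes. It also has $3rN$ *inner* nodes, partitioned at random so that type $a$ receives $N\cdot\mathrm{mass}(a)$ of them. Step $s$ maps layer $s-1$ to layer $s$ by operators $o_0,\dots,o_\kappa$.

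- On $B_t$ with $t\ne s$, every operator preserves the name of the node.
- On $B_s$, every operator applies one random bijection $\alpha_s$ onto the nodes of type $A_1$.
- On inner nodes, each of $o_1,\dots,o_\kappa$ is a random bijection onto the inner nodes, subject to sending exactly $N\cdot\mathrm{mass}(a)M_s(a,b)$ nodes from type $a$ to type $b$.
- The operator $o_0$ applies a random bijection $\beta_s$ from type $A_{2r}$ onto $B_s$. On other inner nodes it agrees with $o_1$.

The partitions are uniform and independent, and so are the bijections given the partitions.

Call a forward path from an outer node of layer 0 to an outer node of layer $w$ a *crossing*. A crossing enters the inner nodes at type $A_1$ and leaves them from type $A_{2r}$. In between it visits only stations. Indeed, a path that enters $Z_{j,s}$ at step $s$ can, at a later step $s'$, only stay or enter some $Z_{i,s'}$.

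*The problem and the teacher.* An instance is a clock $t\in\{0,\dots,dw\}$ together with $d$ nodes. The first $w$ operator applications move the first node from layer 0 to layer $w$, the next $w$ move the second node, and so on. At $t=dw$ the operators do nothing. The goal is that $t=dw$ and more than $d/2$ of the nodes are outer.

At each step the teacher sends type $A_i$ to $A_{i+1}$, sends each decoy type to itself, and uses $\alpha_s$, $\beta_s$ and the name-preserving maps elsewhere. For this we need nearly perfect matchings. Fix one of the required pairs of types, each with $n'\ge N/w$ nodes, and let $\delta=8^{-r}$. Each of $o_1,\dots,o_\kappa$ supplies an independent uniform matching between them with at least $\lambda n'$ edges.

Suppose their union has no matching of size $(1-\delta)n'$. By König's theorem there are two sets, one on each side, of total size more than $(1+\delta)n'$ and with no edge between them. The smaller has some size $u>\delta n'$. The larger contains more than half its side and omits fewer than $u$ nodes. There are at most $2\exp(2u(1+\ln(1/\delta)))$ such pairs.

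For one operator, the number $X$ of its matching edges that meet the smaller set is hypergeometric with mean at least $\lambda u$. They all miss the larger set with probability at most $E\,2^{-X}\le\exp(-\lambda u/2)$, by Theorem B. The probability that the matching fails to exist is therefore at most

$$\sum_{u>\delta n'}2\exp\big(u(2+2r\ln 8-6r)\big)\le4\exp(-\delta N/w).$$

Hence all the required matchings exist with probability $1-o(1)$.

Complete them arbitrarily to bijections between layers, and follow these from a uniform instance with $t=0$. The instance is uniform at every time. An added edge is used with probability at most $m\delta\le4^{-d}$. A uniform node is inner with probability $3/203<1/64$, so the goal is missed with probability at most $2^d64^{-d/2}=4^{-d}$. The teacher is this process conditioned on neither event occurring.

The plain textbook is thus within $2\cdot4^{-d}$ of uniform, and $P$ is at most twice the uniform distribution at $t=0$. Damaging a uniform instance and returning a random predecessor preserves the uniform distribution exactly. Repaired exercises are therefore within $4\cdot4^{-d}\le2^{-d}$ of the textbook, which proves (a).

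*Reduction to a forest.* Fix a program and run it on a uniform instance with $t=0$. We may assume that it first looks up the $\alpha$-images of the outer nodes of its input, and that it finally evaluates its proposed solution. Whenever it meets an inner node, we tell it the node's *mark*: the type if the depth is 1, and "deeper" otherwise. Every query can be answered from marks and look-ups of the bijections and their inverses. A run involves at most $n=O(r^4Q)$ nodes and look-ups.

Condition on all the nodes, types and look-ups of fewer than $Q$ earlier runs. Throughout the present run at most $nQ$ nodes are known, while every type has at least $N/w$ nodes in each layer. Comparing sampling with and without replacement, each new look-up is within distance $O(wnQ/N)$ of the following ideal one. It returns a new node with a uniform unused name. If it leads from an inner node of type $a$ to an inner node across step $s$, in either direction, the new type is drawn from $M_s(a,\cdot)$. The input nodes are likewise new, except with probability $O(dnQ/N)$. The total error is $O(wn^2Q/N)\le4^{-r}/2$.

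In the ideal process the inner nodes form a forest. A node obtained from an inner node is its *child*. All other inner nodes, including those of earlier runs, are *roots*, and we regard their types as known. A crossing from an input node gives a path of stations descending from a root of type $A_1$ to a node of type $A_{2r}$. We next show that such a path appears with probability at most $nr^{1-r}$.

*Tracing the marks.* Give the edge above each child independent coins $c_1,\dots,c_r$, with

$$\Pr\{c_i=1\}=\frac{\eta}{1-(i-1)\eta}\ \ge\ \eta.$$

Each index is then the first to show 1 with probability $\eta$. Give the edge also an independent type $f(a)$ for every $a$, distributed according to moves 2–4, normalized. If the parent has type $a$ and the first 1 occurs at an index $i\le\mathrm{depth}(a)$, the child has type $Z_{i,s}$. Otherwise it has type $f(a)$. This realizes $M_s$.

Call the edge *$j$-special* if $f$ sends a station of depth $j+1$ to depth $j$. This has probability at most $4\lambda$, and $f$ decreases depth in no other way.

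The following procedure returns the type of $v$ if its depth is at most $j$, and "deeper" otherwise.

```
procedure TRACE(v, j)
    if j = 0, or v is a root, or v was opened before at level ≥ j
        then answer from what is known;
    else
        open v at level j: on the edge above v, expose
            c_1,...,c_j and f(a) for all a of depth ≤ j+1;
        (i)   if some c_i = 1 with i ≤ j, take the least such i
                  and call TRACE(parent(v), i-1);
        (ii)  else if the edge is j-special, call TRACE(v, j+1);
        (iii) else call TRACE(parent(v), j);
```

In each case the recursive call determines the answer. In (i), either the parent's type $a$ is returned and $v$ has type $f(a)$, or $v$ has type $Z_{i,s}$. Case (ii) is immediate. In (iii), either $a$ is returned and $v$ has type $f(a)$, or both the parent and $v$ have depth greater than $j$.

We supply each mark by calling TRACE$(v,1)$. The program's choices then depend on the edge variables only through those that have been exposed.

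Let $n_j$ be the expected number of nodes ever opened at level $j$ or higher, so that $n_1\le n$. Fix $j\ge2$. In a chain of recursive calls, call a passage from a level below $j$ to a level at least $j$ a *rise*, and the reverse passage a *fall*. Every chain starts at level 1, so there are no more falls than rises.

When a node is first opened at a level at least $j$, its coin $c_j$ is unexposed. If $c_j=1$, a fall follows. The expected number of falls is therefore at least $\eta n_j$.

A rise occurs only when a node is opened at level $j-1$ and its edge is $(j-1)$-special. Any earlier opening of that node was at a level at most $j-2$, and left the values of $f$ at depth $j$ unexposed. The expected number of rises is therefore at most $4\lambda n_{j-1}$. Hence

$$n_j\le\frac{4\lambda}{\eta}\,n_{j-1}=\frac{n_{j-1}}r,\qquad\text{and so}\qquad n_r\le nr^{1-r}. \tag{3}$$

Now suppose a path of stations descends from a root of type $A_1$ to a node of type $A_{2r}$. We claim that every node on it other than the root is opened at a level at least its depth. This holds for the last node, which has depth 1.

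Suppose it holds for $v$, whose parent has depth $j'$ and is not the root. Let $j$ be the highest level at which $v$ is opened. That opening falls under (i) or (iii). Since $v$ is a station, $c_1=\dots=c_{j'}=0$, so in case (i) the parent is traced at level $i-1\ge j'$. In case (iii) it is traced at level $j$. Here $j\ge j'$, because $v$ has depth at most $j$ and the edge is not $j$-special. The claim follows by induction.

The path contains a station of depth $r$. By (3), it appears with probability at most $nr^{1-r}\le4^{-r}/2$.

*All programs at once.* Except with probability $4^{-d}$, fewer than $d/2$ input nodes are inner, and then every solution contains a crossing. Thus a run succeeds with probability at most $2\cdot4^{-d}$, conditionally on any history of fewer than $Q$ earlier runs.

Let $p$ be the program's probability of success on a uniform input, as a function of the random pipeline. Considering $Q$ independent runs gives $E\,p^Q\le(2\cdot4^{-d})^Q$. Hence

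$$\Pr\{p>8\cdot4^{-d}\}\le4^{-Q}.$$

There are fewer than $2^{Q+1}$ programs. Some pipeline therefore has the teacher's matchings and satisfies $p\le8\cdot4^{-d}$ for all of them. Under $P$, the probability of success is at most $16\cdot4^{-d}\le2^{-d}$. This proves (b). •

The theorem also limits training by stages, even if each stage generalizes perfectly.

**Defn:** In a *round of distillation*, the learner writes a procedure of polynomial length that makes polynomially many calls to the black box and to the oracles of earlier rounds. It then receives an oracle for that procedure free of charge.

**Corollary 2:** For every problem with polynomially many operators, $m$ rounds of distillation suffice to solve all instances that have solutions of length at most $m$. Some problems require $\Omega(m/\log m)$ rounds even when a repairer accurate enough for Theorem 1 is supplied.

**Proof:** In round $l$, distil the test for solvability within $l$ steps. It calls the preceding test on each successor. For the lower bound, take $d=\lceil8\log_2 r\rceil$ in Theorem 3. If each procedure makes at most $B$ calls, a solver obtained after $t$ rounds unfolds into a short program making at most $B^{t+1}$ queries. Hence $B^{t+1}>Q$, and $t=\Omega(r)=\Omega(m/\log m)$. •

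## 5. Conclusion

This paper showed that a reversible problem can be learned by learning to repair its exercises, and that the repairs need only pass one efficient test. For forgeable exercises, one-way functions are the only obstacle. With irreversible operators a good repairer can leave the problem exponentially hard, and training level by level is then nearly optimal in its number of rounds.

Our hypothesis concerns the distribution of the exercises, whereas that of [1] concerns the optimal operators and holds for every $P$. Theorem 3 is a black-box result. It uses polynomially many operators and a teacher that, unlike the teacher of [1], does not break ties uniformly. We leave open whether it holds with a constant number of operators, and whether Theorem 2 extends to irreversible problems.

## Appendix A

We state here the published results used above.

**Defn:** A polynomial-time function $f$ is *infinitely-often one-way* if, for every randomized polynomial-time algorithm and every polynomial $p$, there are infinitely many $n$ for which the algorithm, given $1^n$ and $f(z)$ with $z$ uniform in $\{0,1\}^n$, finds a preimage with probability less than $1/p(n)$.

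**Theorem A:** Suppose infinitely-often one-way functions do not exist. Let $F(1^n,z)$ be computable in polynomial time, where $z$ is a uniform string of polynomial length. For every polynomial $p$ there is a randomized polynomial-time algorithm $I$ such that, for all large $n$, the pairs $(z,y)$ and $(I(1^n,y),y)$, with $y=F(1^n,z)$, are within distance $1/p(n)$.

**Proof:** See [11]. •

**Theorem B:** If $X$ is hypergeometric, then $E\,2^{-X}\le\exp(-E X/2)$.

**Proof:** By Theorem 4 of [16], the expectation of a convex function of $X$ is at most its expectation under the corresponding binomial distribution. For $t$ trials of probability $p$, the latter is $(1-p/2)^t\le\exp(-tp/2)$. •

**Theorem C:** Suppose a loss is convex and $\rho$-Lipschitz in $\theta$ for every example. From $N$ independent examples, stochastic gradient descent finds a parameter whose expected loss is within $B\rho/\sqrt N$ of the minimum over $\|\theta\|\le B$.

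**Proof:** See Chapter 14 of [17]. •
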